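# Short Proofs of the List-Size Bounds and Entropy Concentration for Successive Cancellation List Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coşkun and Pfister bounded the mean logarithm of the list size required at each stage of successive cancellation list (SCL) decoding by a conditional entropy, and they bounded this entropy using the bit channels. They also gave concentration bounds for the entropy at a random channel output. These cover the binary erasure channel (BEC) and symmetric channels whose transition probabilities are bounded away from zero. This work proves all three results in the same model, where the frozen bits are uniform and revealed causally. The first rests on the same counting idea as before. The simplification lies in the other two.

In particular, a two-line computation shows that changing one channel output changes the entropy by at most one bit. This replaces two separate arguments, improves their constants, and applies to every binary-input memoryless channel. For discrete channels with transition probabilities bounded away from zero, the logarithm of the list size itself is also shown to concentrate.

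**Index Terms:** Successive cancellation list decoding, polar codes, conditional entropy, concentration.

## I. Introduction

Polar codes achieve the capacity of binary memoryless symmetric (BMS) channels under successive cancellation decoding [1]. At practical block lengths, they are usually decoded with a list [2], often in combination with dynamic frozen bits [3]. The decoding cost grows with the list size, which raises the question: "How many paths compete with the correct one at stage $m$?"

Coşkun and Pfister [4], [5] answered it through a random conditional entropy $D_m$ with mean $\bar D_m$. In their model, which we keep throughout, the frozen bits are uniform and the decoder learns them causally. Their answer has three parts.

1. The mean logarithm of the number of paths that are at least $\alpha$ times as likely as the correct one is at most $\bar D_m+\log_2\alpha^{-1}$ [5, Thm. 1].
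2. The mean $\bar D_m$ has upper and lower bounds in terms of bit-channel entropies [5, Eq. (6)].
3. The variable $D_m$ concentrates around $\bar D_m$ over discrete BMS channels with transition probabilities at least $\delta>0$ [5, Cor. 3], and over the BEC [5, Cor. 4].

The bounds have since been refined and used for code design, e.g., in [6], [7]. We are not aware of a different proof of the third part.

The first part already has a short counting proof. We write it as one inequality and claim no new idea for it. For the second part, one application of the chain rule replaces the stage-by-stage analysis of information and frozen bits.

The third part has the longest proof in [5], and it is where our main contribution lies. That proof uses an expansion of posterior ratios when $\delta>0$ and a separate rank argument for the BEC. It does not cover the Gaussian channel. We use one observation instead: *once a code bit is revealed, its channel output no longer affects the entropy, and revealing it removes at most one bit of entropy.* For every binary-input memoryless channel and block length $N$, this gives

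$$
\Pr\left\{\tfrac1N|D_m-\bar D_m|>\beta\right\}\le 2e^{-2\beta^2N}.
$$

Comparing entropies with and without one code bit is a standard step in extrinsic information transfer analysis, e.g., see [8], [9]. Martingale methods were applied to the conditional entropy in [9], [10], where the randomness is in the choice of the code. The plan of varying one channel output at a time is that of [5]. Apart from basic properties of entropy, our only tool for the three results is McDiarmid's inequality, which takes the place of the Azuma–Hoeffding inequality in [5].

Section II fixes the model. Section III proves the bounds on the mean, and Section IV treats concentration. Section V concludes.

## II. Background

Upper case letters denote random variables and lower case letters their values. We write $[N]=\{1,\dots,N\}$ and $u_1^m=(u_1,\dots,u_m)$. A vector without indices has length $N$. The subvector of $u$ indexed by a set $T$ is $u_T$, and $y_{\sim i}$ is $y$ with entry $i$ removed. Logarithms are to base 2.

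### A. Codes and Channels

Let $W$ be a binary-input memoryless channel, where $W(\cdot|0)$ and $W(\cdot|1)$ are mass functions or densities with respect to a common measure. Outputs at which both vanish are discarded. Symmetry is not assumed.

The input $U$ is uniform on $\{0,1\}^N$. The word $X=U\boldsymbol G$ is sent over $W$, and $Y$ is received. Here $\boldsymbol G$ is any invertible binary matrix. For polar and Reed–Muller codes, $N=2^n$ and

$$
\boldsymbol G=\boldsymbol G_N\triangleq\boldsymbol B_N\boldsymbol G_2^{\otimes n},\qquad
\boldsymbol G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},
$$

where $\boldsymbol B_N$ is the bit-reversal matrix [1].

Since $X$ is uniform, the pairs $(X_j,Y_j)$ are independent. Hence

$$
\Pr(X=x\mid Y=y)=\prod_{j=1}^N\frac{W(y_j|x_j)}{W(y_j|0)+W(y_j|1)}. \tag{1}
$$

### B. Frozen Bits

The set $[N]$ is partitioned into information indices $\mathcal A$ and frozen indices $\mathcal F$. As in [5], a frozen bit $U_i$ is uniform and is revealed to the decoder at stage $i$.

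A dynamic frozen bit is a fixed linear combination of earlier information bits plus a uniform constant, and it is the constant that is revealed. We then let $U_i$ denote this constant. The change of variables is linear and is invertible on every prefix. It therefore preserves path likelihoods and bit-channel entropies, and it only replaces $\boldsymbol G$ by another invertible matrix. Thus, dynamic frozen bits need no separate treatment.

### C. Successive Cancellation List Decoding

Fix a stage $m\in[N]$, and abbreviate $A\triangleq\mathcal A\cap[m]$ and $F\triangleq\mathcal F\cap[m]$. Suppose that $u$ is the input and $y$ is received. A *path* is a vector $\tilde u_1^m$ with the correct frozen bits, i.e., with $\tilde u_F=u_F$. SCL decoding ranks paths by the likelihood

$$
Q_m(\tilde u_1^m)\triangleq\Pr(U_1^m=\tilde u_1^m\mid Y=y).
$$

For $0<\alpha\le1$, the set of competing paths is

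$$
\mathcal S_\alpha^{(m)}\triangleq\left\{\tilde u_1^m:\ \tilde u_F=u_F,\ Q_m(\tilde u_1^m)\ge\alpha Q_m(u_1^m)\right\}.
$$

The condition $\tilde u_F=u_F$ is implicit in the statement of [5, Thm. 1] and is used in its proof. Following [5], we measure the required list size at stage $m$ by $|\mathcal S_\alpha^{(m)}|$.

### D. Bounded Differences

McDiarmid's inequality [11, Lemma 1.2] states the following. Let $Z_1,\dots,Z_N$ be independent, and let $f$ be a measurable function that changes by at most $c>0$ when any one argument is changed. Then, for $t>0$,

$$
\Pr\left\{|f(Z)-\mathbb E[f(Z)]|>t\right\}\le2\exp\left(-\frac{2t^2}{Nc^2}\right). \tag{2}
$$

## III. Analysis of the List Size

The quantities introduced in [5] are

$$
d_m(y)\triangleq H(U_A\mid Y=y,U_F),\qquad D_m\triangleq d_m(Y),
$$

and their mean $\bar D_m\triangleq\mathbb E[D_m]=H(U_A\mid Y,U_F)$. Note that $d_m(y)$ includes an average over $U_F$.

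Let $h_i\triangleq H(U_i\mid Y,U_1^{i-1})$ be the entropy of the $i$-th bit channel. By the chain rule,

$$
\bar D_m=H(U_1^m\mid Y)-H(U_F\mid Y)=\sum_{i=1}^m h_i-\sum_{i\in F}H\left(U_i\mid Y,U_{F\cap[i-1]}\right).
$$

The term with index $i$ in the last sum lies in $[h_i,1]$, because conditioning cannot increase entropy and $U_i$ is binary. This gives both bounds of [5, Eq. (6)]:

$$
\sum_{i\in A}h_i-\sum_{i\in F}(1-h_i)\ \le\ \bar D_m\ \le\ \sum_{i\in A}h_i. \tag{3}
$$

To relate $\bar D_m$ to the list, let $J_m$ be the random variable whose value at $(u,y)$ is

$$
-\log\Pr(U_A=u_A\mid Y=y,U_F=u_F)=\log\frac{\Pr(U_F=u_F\mid Y=y)}{Q_m(u_1^m)}.
$$

It is finite almost surely, and $\mathbb E[J_m]=\bar D_m$ by the definition of conditional entropy.

**Theorem 1** ([5, Thm. 1]). *In the model of Section II, for every binary-input memoryless channel, every $m\in[N]$ and every $0<\alpha\le1$,*

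$$
\mathbb E\left[\log|\mathcal S_\alpha^{(m)}|\right]\le\bar D_m+\log\alpha^{-1}.
$$

*Proof.* Summing the likelihoods of all paths gives

$$
\alpha Q_m(u_1^m)\,|\mathcal S_\alpha^{(m)}|\le\sum_{\tilde u_1^m:\,\tilde u_F=u_F}Q_m(\tilde u_1^m)=\Pr(U_F=u_F\mid Y=y).
$$

Equivalently,

$$
\log|\mathcal S_\alpha^{(m)}|\le J_m+\log\alpha^{-1}. \tag{4}
$$

Now take expectations. ∎

**Remark 1.** This is the counting argument of [5], written directly. The underlying fact, that an outcome of probability $p$ has rank at most $1/p$, is classical, e.g., see [12].

## IV. Concentration

### A. General Channels

We compare $d_m(y)$ with the entropy that remains after one code bit is revealed.

**Proposition 1.** *In the model of Section II, for every binary-input memoryless channel and all $y,\tilde y$ with $y_{\sim i}=\tilde y_{\sim i}$,*

$$
|d_m(y)-d_m(\tilde y)|\le1.
$$

*Proof.* Condition on $Y=y$, and write $H_y$ and $I_y$ for entropy and mutual information under this law. Let $g_1,\dots,g_N$ be the rows of $\boldsymbol G^{-1}$. Then

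$$
U=V\oplus X_ig_i,\qquad\text{where } V\triangleq\bigoplus_{j\ne i}X_jg_j.
$$

By (1), the vector $V$ is independent of $X_i$, and its law depends only on $y_{\sim i}$. Therefore

$$
H_y(U_A\mid U_F,X_i)\overset{(a)}{=}H_y(V_A\mid V_F,X_i)\overset{(b)}{=}H_y(V_A\mid V_F)\triangleq e(y_{\sim i}),
$$

where (a) holds because $U$ and $V$ differ by a known vector once $X_i$ is given, and (b) holds by independence. Since $X_i$ is one bit,

$$
d_m(y)-e(y_{\sim i})=I_y(U_A;X_i\mid U_F)\in[0,1].
$$

Thus $d_m(y)$ and $d_m(\tilde y)$ lie in the same interval of length one. ∎

**Theorem 2.** *In the model of Section II, for every binary-input memoryless channel, every $m\in[N]$ and every $\beta>0$,*

$$
\Pr\left\{\frac1N|D_m-\bar D_m|>\beta\right\}\le2\exp\left(-2\beta^2N\right). \tag{5}
$$

*Proof.* The outputs $Y_1,\dots,Y_N$ are independent. By Proposition 1, inequality (2) applies to $d_m$ with $c=1$ and $t=\beta N$. ∎

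In place of the constant 2 in the exponent, [5, Cor. 3] has $1/(32|\log\delta|^2)$. This is at most $1/32$, since $\delta\le1/2$ for a discrete channel with at least two outputs. For the BEC, [5, Cor. 4] has $1/2$. Hence Theorem 2 implies both corollaries. It also covers continuous outputs, including the binary-input Gaussian channel.

This completes the proofs of the three results listed in Section I. The rest of this section gives complements.

**Remark 2.** The proof of [5, Prop. 3] bounds the ratio of the posteriors at $y$ and $\tilde y$ and then averages. That step needs a further argument, because the two entropies are averages under different laws. For example, put mass $1/2$ or $1/4$ on one point and spread the rest evenly over $2^k$ other points. The two laws are within a factor of 2 of each other, but their entropies differ by $k/4+O(1)$. Proposition 1 avoids this step by using linearity, and it confirms the statement of [5, Prop. 3].

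**Remark 3.** The refinement for early stages in [5, Remark 3] also follows. Consider the polar transform, with or without dynamic frozen bits, and let $\rho=\lceil\log m\rceil$ and $N_0=2^\rho$. We have $\boldsymbol G_N^{-1}=\boldsymbol G_N$, and the first column of $\boldsymbol G_2^{\otimes(n-\rho)}$ is all ones. Hence $U_1^{N_0}$ is an invertible linear function of the sum $X'$ of the consecutive length-$N_0$ blocks of $X\boldsymbol B_N$.

The entries of $X'$ are parities of disjoint groups of code bits. Treating the outputs of each group as one symbol gives the model of Section II with length $N_0$ and another binary-input memoryless channel. Since the bound in (5) does not depend on the channel, it holds with $N_0$ in place of $N$.

### B. The Binary Erasure Channel

Over the BEC, the law (1) is uniform on an affine subspace. The same is then true of its linear image $U_1^m$. The paths of positive likelihood are thus equally likely, and they form a fiber of the projection of this image onto the coordinates in $F$. All nonempty fibers have the same size, so

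$$
\log|\mathcal S_\alpha^{(m)}|=D_m\qquad\text{for all }0<\alpha\le1.
$$

Theorem 2 is therefore a statement about the list size itself on this channel.

**Remark 4.** If $\mathcal F$ is empty and the erasure probability is $1/2$, then $D_N$ is binomial with parameters $N$ and $1/2$. Its large-deviation exponent is $2\beta^2+O(\beta^4)$. Hence the constant 2 in the exponent of (5) cannot be replaced by a larger universal constant.

### C. The List Size on Other Discrete Channels

In general, $D_m$ and $\log|\mathcal S_\alpha^{(m)}|$ are different random variables. Over the binary symmetric channel, changing $y$ only translates the law (1), so $D_m$ is constant even when the list size is not. A separate argument shows that the logarithm of the list size also concentrates under the hypothesis of [5, Cor. 3].

**Proposition 2.** *In the model of Section II, let the channel have discrete output and satisfy $W(y|x)\ge\delta$ for all $x,y$, where $0<\delta<1$. For $m\in[N]$, $0<\alpha\le1$ and $t>0$,*

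$$
\Pr\left\{\left|\log|\mathcal S_\alpha^{(m)}|-\bar D_m\right|>2t+\log\alpha^{-1}\right\}
\le2\exp\left(-\frac{t^2}{2N|\log\delta|^2}\right)+(m+1)2^{-t}.
$$

*Proof.* The ratios $\Lambda_i\triangleq W(Y_i|X_i\oplus1)/W(Y_i|X_i)$ are independent and lie in $[\delta,\delta^{-1}]$. For $T\subseteq[N]$, define

$$
R_T\triangleq\sum_{v\in\{0,1\}^N:\ v_T=0}\ \ \prod_{i:\,(v\boldsymbol G)_i=1}\Lambda_i .
$$

The product is the posterior probability of the input $U\oplus v$ divided by that of $U$. Hence $J_m=\log R_F-\log R_{[m]}$.

Multiplying one $\Lambda_i$ by $r\in[1,\delta^{-2}]$ multiplies each $R_T$ by a factor in $[1,r]$. It therefore changes $J_m$ by at most $2|\log\delta|$, and (2) gives

$$
\Pr\left\{|J_m-\bar D_m|>t\right\}\le2\exp\left(-\frac{t^2}{2N|\log\delta|^2}\right). \tag{6}
$$

Next, condition on $(Y,U_F)$ and order the paths by nonincreasing likelihood. If the correct path is in position $k$, then $|\mathcal S_\alpha^{(m)}|\ge k$ and $2^{-J_m}$ equals the conditional probability of the $k$-th path. There are at most $2^m$ paths, so

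$$
\mathbb E\left[\frac{2^{J_m}}{|\mathcal S_\alpha^{(m)}|}\right]\le\sum_{k=1}^{2^m}\frac1k\le m+1. \tag{7}
$$

By Markov's inequality, $\log|\mathcal S_\alpha^{(m)}|\ge J_m-t$ except with probability at most $(m+1)2^{-t}$. The claim follows from this, (4), (6) and the union bound. ∎

For $t=\beta N$ with fixed $\beta>0$ and $\delta$, the bound decays exponentially in $N$.

**Remark 5.** The harmonic sum in (7) is a standard device from the theory of guessing [13], and (7) needs no assumption on $\delta$. With Jensen's inequality, it gives

$$
\mathbb E\left[\log|\mathcal S_\alpha^{(m)}|\right]\ge\bar D_m-\log(m+1).
$$

Thus, for $\alpha=1$, Theorem 1 is tight to within $\log(m+1)$ bits on every binary-input memoryless channel.

## V. Conclusion

For uniform frozen bits that are revealed causally, the list-size analysis of [5] reduces to a counting inequality, the chain rule, and the effect of revealing one code bit. The last step gives a single concentration proof for all binary-input memoryless channels, with the best possible universal constant in the exponent. As in [5], the results concern the number of competing paths at a given stage. They do not determine the block error rate of a decoder with a small fixed list size.
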